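# MESSAGE-LENGTH THRESHOLDS FOR ONE-ROUND ALL-REDUCE AND THE COST OF ADAPTIVE DAMPING IN NATURAL POLICY GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Determinantal averaging lets workers with small Poisson batches recover the damped natural policy gradient (NPG) in $d$ dimensions by summing $d+1$ numbers each. We ask which other updates can be distributed in this way, and at what cost. In our model, $N$ workers hold bounded i.i.d. samples in Poisson batches, and one all-reduce reveals the sum of their messages, each made of $L$ bounded integers. All parameters other than $N$ are fixed. For an algebraic function of population moments, the answer is governed by its *monodromy rank* $\rho$, the joint rank of the Jacobians of its complex branches. Near generic moments, $\rho+1$ numbers give mean squared error $\mathcal O(1/N)$. With fewer than $\rho$, every protocol has worst-case error at least $\exp(-C\log N/\log\log N)$, which decays more slowly than any power of $N$. For scale-invariant targets the threshold is exactly $\rho+1$. In particular, if $d\ge2$ and an active Euclidean trust region sets the damping, the threshold is $d(d+3)/2-1$: no protocol saves a single number over summing the gradient and the traceless Fisher matrix. Near generic moments, a damping rule of algebraic degree $s$ costs $\Theta(d\min\{s,d\})$ numbers in one round and at most $s+d+2$ in two. Leading eigenvectors and whitened gradients need $\Omega(d^2)$ numbers, and no finite length suffices for one-parameter logistic regression over all bounded designs.

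## 1 INTRODUCTION

Natural policy gradients (Kakade, 2001) move a policy along $p=(F+\lambda I)^{-1}g$, where $F$ is the Fisher matrix, $g$ is the policy gradient, and $\lambda>0$ is the damping. Data-parallel training combines workers through an all-reduce, which returns the sum of their messages. Summing Fisher matrices takes order $d^2$ numbers. Averaging local directions takes only $d$, but leaves a bias that more workers cannot remove.

Building on Dereziński & Mahoney (2019), Anonymous (2026) found a way around this choice. In their Poissonized Determinantal Averaging (PDA), each worker draws a Poisson batch and weights its direction by a determinant. One vector and one scalar are summed, and their ratio converges to $p$ as workers are added, however small the expected batch.

That analysis fixes $\lambda$ and leaves adaptive damping open. Behind this lies a broader question: is the determinant one instance of a general method? One might hope for a suitable weight for a trust-region step, an eigenvector, or a maximum-likelihood fit. Dimension counting gives no objection, since these targets have only $d$ coordinates and all workers sample the same distribution.

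We answer the question for algebraic targets, up to one number, and the answer depends on complex solutions that the optimizer never uses. The expected message is a single-valued analytic function of the data distribution. Any differential relation between it and the target survives analytic continuation. A message that locally determines one solution of the defining equations must therefore determine every solution reachable by continuation. A linear system has one solution, which is why PDA is possible. The trust-region equations have $2d$, and together they determine $(F,g)$ up to a common scale and a shift of $F$ by a multiple of $I$.

We make the following contributions:

- We introduce the monodromy rank $\rho$. For every algebraic target, we construct a protocol with $\rho+1$ numbers and error $\mathcal O(1/N)$ near generic moments (Theorem 5.1).
- For every analytic target, we show that fewer than $\rho$ bounded integers leave an error floor $e^{-\mathcal O(k)}$ at batch size $k$, whatever the number of workers. Encoders and decoder are arbitrary (Theorem 5.2). For algebraic targets and Poisson batches, this yields a local minimax dichotomy (Theorem 5.3).
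- We compute the one-round cost of every algebraic damping rule up to a constant factor, and the costs of fixed and Euclidean trust-region damping exactly (Section 6).

## 2 RELATED WORK

**Inversion bias.** Dereziński & Mahoney (2019) introduced determinant weights for distributed Newton steps. Dereziński et al. (2020) proved the Poisson determinant identity, and Anonymous (2026) applied it to NPG with a shared Fisher and gradient sample. Liu & Schäfer (2026) cancel higher-order bias terms in sketched ridge regression. These works construct estimators for linear solves. Our upper bound keeps the main idea of determinantal averaging, which is to average a numerator and a denominator separately.

**One-shot estimation.** Zhang et al. (2013) analyze averages of local minimizers, and Shamir et al. (2014) prove a lower bound for that particular method. Arjevani & Shamir (2015) prove a one-round bound of $\Omega(d^2)$ bits for quadratics that are chosen adversarially rather than sampled from a common distribution. Statistical bit lower bounds (Braverman et al., 2016; Salehkaleybar et al., 2021) let the server read each message. In that model, forwarding one rounded sample of the moments per worker already gives error $\mathcal O(1/N)$, as does spreading the moments across workers. The obstruction studied here is specific to summation.

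**Algebraic lower bounds.** Halmos (1946) characterized unbiasedly estimable functionals as polynomials in the distribution. Counting messages by ranks of derivatives or by transcendence degree goes back to Abelson (1980) and Luo & Tsitsiklis (1991; 1993), who study exact computation on arbitrary inputs, including polynomial roots. Casalaina-Martin et al. (2017) use real algebraic geometry to relate report dimension to the number of observations in property elicitation. Our lemma on integer sums uses Bernoulli extraction (McDonald, 1979), in the spirit of Daskalakis et al. (2013). To our knowledge, the monodromy threshold and its finite-sample form are new.

## 3 PRELIMINARIES

**Notations.** Let $f:\mathcal X\to\mathbb R^n$ be bounded and measurable, and let $\mu(\nu):=\int f\,d\nu$ be the moments of a law $\nu$. Fix a connected open subset $\mathcal D$ of the convex hull of $f(\mathcal X)$. A *target* is a nonconstant real-analytic map $T:\mathcal D\to\mathbb R^q$. A *ball* $U$ is a closed ball of positive radius in $\mathcal D$. Constants may depend on $f$, $T$, $U$, the message length $L$, and the Poisson mean $B$.

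We call $T$ *scale invariant* if $\mathcal ET=0$ for a vector field
$$\mathcal E=\sum_{i=1}^n w_i(\mu_i-\mu_i^\circ)\,\partial_i,\qquad w_i>0,\quad\mu^\circ\in\mathbb R^n. \tag{1}$$

**Natural Policy Gradients.** A sample is a score $h\in\mathbb R^d$ and an advantage $y$, with $\|h\|$ and $|y|$ at most a fixed constant. We take $f=(hh^\top,hy)$, so that
$$\mu=(F,g),\qquad n=d(d+3)/2,$$
and $F\succ0$ on $\mathcal D$. Every law of $f$ arises from a policy. Take a one-step problem with state $(u,r)$, actions $a=\pm1$, reward $ar$, and $\pi_\theta(a\mid u)\propto e^{a\theta^\top u}$. At $\theta=0$ we have $(h,y)=(au,ar)$ and $f=(uu^\top,ur)$. Our lower bounds therefore hold already for one-step problems.

**Protocols.** Worker $i\le N$ holds $\mathrm K_i$ samples from $\nu$, and all samples are independent. In an *$(L,M)$-protocol* it sends $Z_i\in\{-M,\dots,M\}^L$, and the decoder receives the exact sum $S=\sum_iZ_i$. Encoders may depend on $i$, $N$, and $U$, and may use private and shared randomness. The output $\widehat T$ is any measurable function of $S$ and the shared randomness. For independent $\mathrm K_i\sim\mathrm{Poisson}(B)$, define
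$$\mathcal R_N(L,M;U):=\inf_{\text{protocols}}\ \sup_{\nu:\,\mu(\nu)\in U}\mathbb E\|\widehat T-T(\mu(\nu))\|^2. \tag{2}$$
Some limit on $M$ is necessary, since one very long integer can carry all the moments in separate blocks of digits.

**Branches.** A *branch* of $T$ at $\zeta\in\mathbb C^n$ is a holomorphic germ obtained by continuing $T$ along a path from $\mathcal D$ to $\zeta$. We call $T$ *algebraic* if each coordinate is algebraic over the field $\mathbb C(\mu)$ of rational functions. The *degree* of an algebraic function is the degree of its minimal polynomial.

We use two classical facts. A path of continuation can be perturbed to avoid any algebraic hypersurface that misses its endpoints. Off a suitable hypersurface, an algebraic function of degree $s$ continues along every path, and its branches are exactly the $s$ simple roots of its minimal polynomial.

## 4 AVERAGING OVER BRANCHES

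**Definition 4.1** (Monodromy rank). The monodromy rank of a target is
$$\rho(T):=\max\ \operatorname{rank}\begin{bmatrix}\nabla T^{(1)}(\zeta)\\ \vdots\\ \nabla T^{(J)}(\zeta)\end{bmatrix}, \tag{3}$$
where $\nabla$ denotes the Jacobian. The maximum is over all $\zeta\in\mathbb C^n$ and all finite families of branches at $\zeta$.

We have $1\le\rho(T)\le n$. Rank is lower semicontinuous, so the maximum is attained off any given hypersurface.

Suppose that $T$ is algebraic. Write the minimal polynomial of its $j$th coordinate as
$$\Phi_j(t;\mu)=t^{s_j}+\sum_{a<s_j}c_{j,a}(\mu)\,t^a. \tag{4}$$
Its coefficients are rational functions of $\mu$ and symmetric functions of the branches. They have real coefficients, because $T_j$ is real and its minimal polynomial is unique. Choose a maximal subfamily $c_1,\dots,c_r$ of the $c_{j,a}$ with generically independent differentials. Let $D$ be a common denominator of all the $c_{j,a}$. Then
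$$m:=(D,\ Dc_1,\ \dots,\ Dc_r) \tag{5}$$
is a polynomial map, of some degree $k$.

A polynomial in the moments has an unbiased estimator: in each monomial, evaluate the different factors on different samples. Call this estimator $\widehat m(X_1,\dots,X_k)$, and let $\Gamma$ bound the absolute values of its entries. A worker with $\mathrm K_i\ge k$ sends an unbiased random rounding of $\widehat m/\Gamma$ to $\{-1,0,1\}^{r+1}$. Other workers send zero. With $\kappa_k:=\mathbb P(\mathrm K_i\ge k)$, the decoder computes
$$\overline m:=\frac{\Gamma S}{N\kappa_k},\qquad\widehat\mu\in\arg\min_{\mu\in U}\|m(\mu)-\overline m\|,\qquad\widehat T:=T(\widehat\mu). \tag{6}$$
Poissonization ensures that $\kappa_k>0$ for every $B>0$.

For fixed damping, each $\Phi_j$ is linear. Up to signs, (5) is then $\big(\det(F+\lambda I),\ \operatorname{adj}(F+\lambda I)g\big)$, the pair that PDA estimates.

## 5 THEORETICAL ANALYSIS OF ONE-ROUND ALL-REDUCE

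We first show that this construction attains the pooled dependence on $N$.

**Theorem 5.1** (Sufficiency of $\rho+1$ numbers). *Let $T$ be algebraic. There is a dense open set $\mathcal D_0\subset\mathcal D$ such that, for every sufficiently small ball $U$ around a point of $\mathcal D_0$ and every $B>0$,*
$$\mathcal R_N(\rho(T)+1,1;U)=\mathcal O(1/N).$$

The proof is in Appendix A.2. We say that a statement holds *near generic moments* if it holds on balls of this kind. The main result is a converse, which needs neither algebraicity nor genericity.

**Theorem 5.2** (Error floor below the monodromy rank). *Let $T$ be any target and $U$ any ball. Suppose that*
$$L<\rho(T),\qquad\text{or}\qquad L=\rho(T)\text{ and }T\text{ is scale invariant}. \tag{7}$$
*There is a constant $C$ such that, for all $N,M,k\ge1$, every $(L,M)$-protocol with deterministic batch sizes at most $k$ satisfies*
$$\sup_{\nu:\,\mu(\nu)\in U}\mathbb E\|\widehat T-T(\mu(\nu))\|^2\ \ge\ (2M)^{-C}e^{-Ck}. \tag{8}$$

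The bound does not improve with $N$. The proof, completed in Appendix D.1, has two ingredients. Appendix C constructs a flow on the moments that preserves the expected sum exactly and moves $T$ at speed at least $e^{-Ck}$. Appendix B shows that two nearby distributions with the same expected sum cannot be reliably distinguished from the sum, for any number of workers.

Among $N$ Poisson batches, the largest has order $\log N/\log\log N$. This gives the following dichotomy.

**Theorem 5.3** (Minimax dichotomy). *Fix $B>0$ and $M\ge1$, and let $N\to\infty$.*

*(i) If $T$ is algebraic and $L\ge\rho(T)+1$, then $\mathcal R_N(L,M;U)=\Theta(1/N)$ near generic moments.*

*(ii) If (7) holds, then on every ball*
$$\mathcal R_N(L,M;U)\ \ge\ \exp\Big(-C\frac{\log N}{\log\log N}\Big). \tag{9}$$
*If also $L\ge q$ and $U$ is sufficiently small, then $\mathcal R_N(L,M;U)=\exp\big(-\Theta(\log N/\log\log N)\big)$.*

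See Appendix D.2. The same proof shows that under (7) the error remains $N^{-o(1)}$ whenever $\log M=o(\log N)$.

The threshold is not an artifact of integer messages. It also governs many-worker consistency with real messages, the setting in which PDA was analyzed.

**Proposition 5.4** (Real-valued messages). *Let $Z\in\mathbb R^L$ be a fixed, possibly randomized function of a Poisson batch. Suppose that, for all $\nu$ with $\mu(\nu)\in U$, it has finite variance and $T(\mu(\nu))=\Psi(\mathbb E_\nu Z)$, where $\Psi$ is any function. Then $L\ge\rho(T)$, and $L\ge\rho(T)+1$ if $T$ is scale invariant.*

See Appendix D.3.

## 6 ADAPTIVE DAMPING AND OTHER UPDATES

Call a length $L$ *sufficient* on $U$ if $\mathcal R_N(L,1;U)=\mathcal O(1/N)$ for every $B$. Call it *insufficient* if (9) holds on every ball, for every $B$ and $M$. Any length below an insufficient one is insufficient. Throughout this section $d\ge2$, and all proofs are in Appendix E.

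**Fixed and trust-region damping.** The trust-region step maximizes $g^\top p-\frac12p^\top Fp$ subject to $\|p\|\le\Delta$ (Moré & Sorensen, 1983). When $\|F^{-1}g\|>\Delta$, it is the NPG direction whose damping makes $\|p\|=\Delta$.

**Theorem 6.1** (Exact thresholds). *Let $n=d(d+3)/2$.*

*(i) For fixed damping, $\rho=d$. Length $d+1$ is sufficient on every ball, and length $d$ is insufficient.*

*(ii) For the trust-region step on a domain where $\|F^{-1}g\|>\Delta$, we have $\rho=n-2$. Length $n-1$ is sufficient on every ball, and length $n-2$ is insufficient.*

Length $n-1$ is attained by summing estimates of $g$ and of the traceless part of $F$. Removing one number from the message rules out every polynomial rate in $N$.

**General damping rules.** Each further branch of the damping costs on the order of one more vector, until the message is as long as the Fisher matrix.

**Theorem 6.2** (Cost of an algebraic damping rule). *Let $\lambda:\mathcal D\to(0,\infty)$ be analytic and algebraic of degree $s$. Put $\bar s:=\min\{s,d+1\}$ and $T:=(F+\lambda(F,g)I)^{-1}g$. Then*
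$$\frac{\bar sd}{2}-1\ \le\ \bar sd-\binom{\bar s}{2}-1\ \le\ \rho(T)\ \le\ \bar sd. \tag{10}$$

Table 1 applies this to common rules, including gradient regularization (Mishchenko, 2023) and cubic regularization (Nesterov & Polyak, 2006).

**Table 1:** One-round message length for error $\mathcal O(1/N)$. Constraints are assumed active and $g\ne0$. Entries marked "at most" hold near generic moments.

| Damping rule | Degree $s$ | Message length |
|---|---|---|
| Constant | $1$ | exactly $d+1$ |
| $\lambda\propto\operatorname{tr}F$ | $1$ | at most $d+1$ |
| $\lambda\propto\lVert g\rVert$ | $\le2$ | at most $2d+1$ |
| $\lambda\propto\lVert g\rVert^{1/2}$ | $\le4$ | at most $4d+1$ |
| Euclidean radius, $\lVert p\rVert=\Delta$ | $2d$ | exactly $d(d+3)/2-1$ |
| Quadratic KL radius, $p^\top Fp=\Delta^2$ | $2d$ | at least $d(d+1)/2-1$ |
| Cubic, $\lambda=\sigma\lVert p\rVert$ | $2d+2$ | at least $d(d+1)/2-1$ |

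Rescaling a fixed-damping direction to a KL radius, as in TRPO (Schulman et al., 2015), is cheap. The map $\Delta p/\sqrt{p^\top Fp}$ has at most two branches, which differ by a sign, so $\rho\le d$. The quadratic cost arises when the radius is met by changing the damping. A second round removes it.

**Corollary 6.3** (Two rounds). *In the setting of Theorem 6.2, two successive all-reduces on fresh Poisson batches, of lengths $s+1$ and $d+1$, achieve error $\mathcal O(1/N)$ near generic moments.*

For the trust-region step this is $3d+2$ numbers in total.

**Other updates.** The same obstruction applies outside NPG.

**Proposition 6.4** (Eigenvectors, whitening, and likelihood fits).

*(i) For a leading unit eigenvector of $F$, on a domain where the top eigenvalue is simple, length $\binom d2$ is insufficient.*

*(ii) For $F^{-1/2}g$, length $\binom{d+1}2$ is insufficient.*

*(iii) Consider the population maximum-likelihood parameter of the model $\pi_\theta(1\mid x)=1/(1+e^{-\theta x})$, with $\theta\in\mathbb R$ and the law of $(x,a)$ not required to follow the model. For every $L$, there is a finite set of inputs in $[0,1]$ on which length $L$ is insufficient.*

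## 7 LIMITATIONS AND CONCLUSION

**Limitations.** The results concern i.i.d. samples and a decoder that sees only a sum. The constants depend on the dimension and are not optimized. The floor (8) may be negligible at practical batch sizes, and the protocol of Section 4 can have a large variance constant. The general upper bound is local and generic. For targets that are not scale invariant, the single length $L=\rho$ is undecided. We report no experiments.

**Conclusion.** Near generic moments, the one-round cost of an algebraic update is, up to one number, the joint rank of its complex branches. Determinantal averaging reaches length $d+1$ because a linear solve has only one branch. Damping rules of low degree keep the cost linear in $d$. Rules that set the damping by a radius constraint need quadratically long messages or a second round.

## REPRODUCIBILITY STATEMENT

The protocol is specified in Section 4. Appendices A to E contain the proofs and state the external results they use.

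## REFERENCES

H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 27(2), 1980.

Anonymous. Distributed natural policy gradients with Poissonized determinantal averaging. arXiv:2612.39511, 2026.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *NeurIPS*, 2015.

M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

S. Casalaina-Martin, R. Frongillo, T. Morgan, and B. Waggoner. Multi-observation elicitation. In *COLT*, 2017.

L. H. Y. Chen, L. Goldstein, and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

C. Daskalakis, I. Diakonikolas, R. O'Donnell, R. A. Servedio, and L.-Y. Tan. Learning sums of independent integer random variables. In *FOCS*, 2013.

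M. Dereziński and M. W. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. In *NeurIPS*, 2019.

M. Dereziński, F. Liang, and M. W. Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. In *NeurIPS*, 2020.

P. R. Halmos. The theory of unbiased estimation. *Ann. Math. Statist.*, 17(1), 1946.

S. M. Kakade. A natural policy gradient. In *NeurIPS*, 2001.

Y. Liu and F. Schäfer. Debiasing sketched ridge regression: A functional estimation perspective. arXiv:2611.41765, 2026.

Z.-Q. Luo and J. N. Tsitsiklis. On the communication complexity of solving a polynomial equation. *SIAM J. Comput.*, 20(5), 1991.

Z.-Q. Luo and J. N. Tsitsiklis. On the communication complexity of distributed algebraic computation. *J. ACM*, 40(5), 1993.

D. R. McDonald. On local limit theorem for integer-valued random variables. *Theory Probab. Appl.*, 24, 1979.

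K. Mishchenko. Regularized Newton method with global $\mathcal O(1/k^2)$ convergence. *SIAM J. Optim.*, 33(3), 2023.

J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM J. Sci. Stat. Comput.*, 4(3), 1983.

Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 108, 2006.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

S. Salehkaleybar, A. Sharifnassab, and S. J. Golestani. One-shot federated learning: Theoretical limits and algorithms to achieve them. *JMLR*, 22, 2021.

J. Schulman, S. Levine, P. Abbeel, M. I. Jordan, and P. Moritz. Trust region policy optimization. In *ICML*, 2015.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. In *ICML*, 2014.

Y. Zhang, J. C. Duchi, and M. J. Wainwright. Communication-efficient algorithms for statistical optimization. *JMLR*, 14, 2013.

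## A UPPER BOUNDS

### A.1 ESTIMATING A POLYNOMIAL

Apply the encoder of Section 4 to any polynomial map $m:\mathbb R^n\to\mathbb R^L$ of degree at most $k$. Then $\mathbb EZ_i=\kappa_km(\mu)/\Gamma$, and each coordinate of $Z_i$ has second moment at most $\kappa_k$. Hence
$$\mathbb E\|\overline m-m(\mu)\|^2\le\frac{L\Gamma^2}{N\kappa_k}. \tag{11}$$
The decoder (6) satisfies $\|m(\widehat\mu)-m(\mu)\|\le2\|\overline m-m(\mu)\|$. It therefore has error $\mathcal O(1/N)$ whenever
$$\|T(\mu)-T(\mu')\|\le C\|m(\mu)-m(\mu')\|\qquad\text{for all }\mu,\mu'\in U. \tag{12}$$

### A.2 PROOF OF THEOREM 5.1

*Proof.* Off a hypersurface, all coordinates of $T$ continue along every path, so every root of $\Phi_j$ is the $j$th coordinate of a branch of $T$. Each $c_{j,a}$ is a polynomial in these roots. Its differential lies in the row space of the stacked Jacobians, and therefore $r\le\rho(T)$.

Let $\mathcal D_0$ be the set where $D\ne0$, the differentials $dc_1,\dots,dc_r$ are independent, and every $\Phi_j$ has simple roots. This set is open and dense. By maximality of the subfamily, every $dc_{j,a}$ lies in the span of $dc_1,\dots,dc_r$ on $\mathcal D_0$. Differentiating $\Phi_j(T_j;\mu)=0$ puts $dT_j$ in the same span.

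Near a point of $\mathcal D_0$, complete $c_1,\dots,c_r$ to a coordinate system. On a small coordinate box, $T$ does not depend on the remaining coordinates, so it is a Lipschitz function of $(c_1,\dots,c_r)$. Since $D$ is bounded away from zero there, (12) holds for the map (5). □

### A.3 A PROTOCOL OF LENGTH $q$

On a sufficiently small ball, the degree-$k$ Taylor polynomial $m$ of $T$ has uniform error at most $C2^{-k}$. Cauchy's estimates give $\Gamma\le e^{Ck}$. Output $\overline m$. By (11),
$$\mathbb E\|\overline m-T(\mu)\|^2\le C4^{-k}+\frac{e^{Ck}}{N\kappa_k}. \tag{13}$$
Take $k=\lfloor\log N/(2\log\log N)\rfloor$. Then $\kappa_k\ge e^{-B}B^kk^{-k}\ge N^{-1/2-o(1)}$, so the error is at most $\exp(-c\log N/\log\log N)$ for large $N$.

With deterministic batches of size $k$ we have $\kappa_k=1$. Letting $N\to\infty$ in (13) shows that the exponential order in (8) is attained on small balls when $L\ge q$.

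## B INTEGER SUMS WITH EQUAL MEANS

We use the following result (Chen et al., 2011, Theorem 7.1). A sum of independent Bernoulli variables with variance $\sigma^2$ is within total variation $C_0/\sigma$ of the normal variable with the same mean and variance, rounded to the nearest integer. The constant $C_0$ is absolute.

**Lemma B.1** (Equal means hide a small perturbation). *For every $L$ there is $C_L$ with the following property. Let $S$ and $S'$ be sums of $N$ independent vectors in $\{-M,\dots,M\}^L$, with laws $P_i$ and $P_i'$ respectively. Suppose that $\mathbb ES=\mathbb ES'$ and*
$$|P_i'(z)-P_i(z)|\le\delta P_i(z)\quad\text{for all }i,z,\qquad\delta:=(2M)^{-C_L}.$$
*Then $d_{\rm TV}(S,S')\le1/2$.*

*Proof.* Translate $P_i$ and $P_i'$ so that a most likely value under $P_i$ is zero. All values now lie in $\{-2M,\dots,2M\}^L$, a set of size $A:=(4M+1)^L$, and $P_i(0)\ge1/A$. Put $\epsilon:=A\delta$. We will choose $R\ge1$ and $\delta$ so that $\epsilon R\le1/4$.

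*Step 1: extracting coins.* Independently for each worker $i$, assign the label $z\ne0$ with probability $P_i(z)/A$, and otherwise assign no label. A worker labeled $z$ flips a coin and sends $z$ on heads and zero on tails. The probability of heads is $1/2$ in the first experiment and $1/2+\epsilon_{iz}$ in the second, where
$$\epsilon_{iz}:=A\big(P_i'(z)/P_i(z)-1\big),\qquad|\epsilon_{iz}|\le\epsilon.$$
In both experiments, a worker is unlabeled and sends $z\ne0$ with probability $P_i(z)(1-\frac1{2A})$. It is unlabeled and sends zero with probability $P_i(0)-\frac{1-P_i(0)}{2A}\ge0$. These rules reproduce $P_i$ and $P_i'$.

Let $N_z$ count the workers labeled $z$, and let $b_z$ be the sum of their $\epsilon_{iz}$. Write $\overline N_z$ and $\overline b_z$ for the expectations. Since $\overline b_z=\sum_i(P_i'(z)-P_i(z))$,
$$\sum_z\overline b_z\,z=0,\qquad|\overline b_z|\le\epsilon\overline N_z,\qquad\operatorname{Var}b_z\le\epsilon^2\overline N_z,\qquad\operatorname{Var}N_z\le\overline N_z. \tag{14}$$
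Call $z$ *frequent* if $\overline N_z\ge R$, and *rare* otherwise.

*Step 2: a shift that preserves the sum.* We claim that there are integers $u_z$, indexed by the frequent labels, with
$$\sum_zu_z\,z=0,\qquad|u_z-\overline b_z|\le\Lambda, \tag{15}$$
where $1\le\Lambda\le(2M)^{\mathcal O_L(1)}$ does not depend on $R$. There is nothing to prove if no label is frequent.

Let $v:=\sum_{z\text{ frequent}}\lfloor\overline b_z\rfloor z$. Rare labels have $|\overline b_z|\le1$, so (14) gives $\|v\|_\infty\le2MA$. Choose a basis of the span of the frequent labels from among them. Let $J\le L!(2M)^L$ be the absolute value of a nonzero maximal minor of this basis. By Cramer's rule, $Jz$ is an integer combination of the basis for every frequent $z$.

We can therefore write $v=\sum_za_zz$ with integer coefficients, where $0\le a_z<J$ outside the basis. A second use of Cramer's rule bounds the basis coefficients in absolute value by $L!(2M)^LA(1+J)$. The integers $u_z:=\lfloor\overline b_z\rfloor-a_z$ satisfy (15). Set $u_z:=0$ for rare labels.

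*Step 3: comparing head counts.* Let $H_z$ and $H_z'$ count the heads among workers labeled $z$, and let $S_0$ be the contribution of the unlabeled workers. By (15),
$$S=S_0+\sum_z(H_z+u_z)z,\qquad S'=S_0+\sum_zH_z'z.$$
Given the labels, the terms in each sum are independent. Hence
$$d_{\rm TV}(S,S')\le\sum_z\mathbb E\,d_{\rm TV}\big(H_z+u_z,\,H_z'\mid\text{labels}\big).$$
For a rare label, coupling the coins bounds the summand by $\epsilon R$.

For a frequent label, Chebyshev's inequality gives $N_z\ge\overline N_z/2$ except with probability $4/R$. On this event, the two conditional means differ by $|b_z-u_z|$. The first variance is $N_z/4$, and the second lies between $(1-4\epsilon^2)N_z/4$ and $N_z/4$. Replace both counts by rounded normals, and compare the normals by Pinsker's inequality. The conditional distance is at most
$$C\Big(\frac{1+|b_z-u_z|}{\overline N_z^{1/2}}+\epsilon^2\Big).$$
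By (14) and (15), the summand is at most $C(\Lambda/\sqrt R+\epsilon)$.

Altogether, $d_{\rm TV}(S,S')\le C_1A(\Lambda/\sqrt R+\epsilon R)$ for an absolute $C_1\ge1$. Take $R=(4C_1A\Lambda)^2$, and take $C_L$ large enough that $\epsilon\le1/(4C_1AR)$. □

## C POLYNOMIAL MAPS AND BRANCHES

In this appendix, constants do not depend on the polynomial map $m$ or on its degree. For a differential form $\omega$, let $|\omega|$ be the largest modulus of its coordinate coefficients at a point. Let $U'$ be the ball concentric with $U$ of half its radius.

### C.1 PROPAGATION OF SMALLNESS

Fix a branch of $T$ at $\zeta$, and let $\tau$ be its $j$th coordinate.

**Lemma C.1.** *There are a closed complex ball $V$ around $\zeta$ and constants $\alpha\in(0,1]$ and $C$ with the following property. If $k\ge1$ and $\Omega$ is a form whose coefficients are polynomials of degree at most $nk$, with monomial coefficients of modulus at most one, then*
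$$\sup_V|\Omega\wedge d\tau|\le e^{Ck}\Big(\sup_{U'}|\Omega\wedge dT_j|\Big)^\alpha.$$

*Proof.* Since $\mathcal D$ is connected, we may start the path of continuation at the center of $U$. The germs along the path are holomorphic and bounded on balls of a common radius. The form $\Omega$ is entire, so $\Omega\wedge dT_j$ continues along the path to $\Omega\wedge d\tau$. Its coefficients are bounded by $\Lambda:=e^{Ck}$ on balls of half that radius.

We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. If $\phi$ is holomorphic on $\{|z|<2r\}\subset\mathbb C$, with $|\phi|\le\Lambda$ everywhere and $|\phi|\le\epsilon\le\Lambda$ on $[-r,r]$, then $|\phi|\le\epsilon^\beta\Lambda^{1-\beta}$ on $\{|z|\le r\}$. Here $\beta>0$ is absolute. Applying this one coordinate at a time transfers the bound from a real cube in $U'$ to a complex polydisc.

On concentric complex balls of radii $r$, $2r$, and $3r$, Hadamard's three-circles theorem applied to lines through the center gives
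$$\sup_{2r}|\phi|\le\big(\sup_r|\phi|\big)^{\beta'}\big(\sup_{3r}|\phi|\big)^{1-\beta'}.$$
Take $r$ small, and apply this successively at finitely many points of the path, spaced at most $r$ apart. The number of steps does not depend on $\Omega$ or $k$. □

### C.2 A FLOW THAT PRESERVES THE MESSAGE

**Lemma C.2.** *Assume (7). For every $k\ge1$ and every polynomial map $m:\mathbb R^n\to\mathbb R^L$ of degree at most $k$, there is a real polynomial vector field $\xi$ such that:*

*(a) $\xi m=0$ and $\operatorname{div}\xi=0$;*

*(b) $\xi$ and its first derivatives are bounded by $e^{Ck}$ on $U$;*

*(c) $|\xi T_j(\mu_1)|\ge e^{-Ck}$ for some $j$ and some $\mu_1\in U'$.*

*Proof.* In the scale-invariant case, place the origin at $\mu^\circ$. Let $\ell\le L$ be the generic rank of $\nabla m$. After relabeling the coordinates of $m$, the form
$$\Omega:=dm_1\wedge\dots\wedge dm_\ell$$
is nonzero and closed, and $\Omega\wedge dm_a=0$ for every $a\le L$. If $\ell=0$, take $\Omega=1$. Rescale $\Omega$ so that its largest monomial coefficient has modulus one.

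For each $I\subset\{1,\dots,n\}$ of size $\ell+1$, define a vector field $\xi_I$ by
$$\Omega\wedge d\phi=\sum_I(\xi_I\phi)\,d\mu_I. \tag{16}$$
The nonzero components of $\xi_I$ are coefficients of $\Omega$ up to sign, which gives (b). Also $\xi_Im=0$, and $\operatorname{div}\xi_I$ is, up to sign, the $I$th coefficient of $d\Omega=0$. This gives (a). For (c), it remains to show that
$$\epsilon:=\max_j\sup_{U'}|\Omega\wedge dT_j|\ \ge\ e^{-Ck}.$$
We may assume $\epsilon\le1$.

Write $\rho=\rho(T)$. Choose coordinates $\tau_1,\dots,\tau_\rho$ of branches whose differentials are independent on a small closed complex ball $V$. By Lemma C.1,
$$\max_a\sup_V|\Omega\wedge d\tau_a|\le e^{Ck}\epsilon^\alpha. \tag{17}$$

We need two observations. First, every form $\omega$ of degree less than $\rho$ satisfies
$$|\omega|\le C\max_a|\omega\wedge d\tau_a|\quad\text{on }V. \tag{18}$$
To see this, extend the $d\tau_a$ to a basis of covectors at a point. If all the wedge products vanish, every basis monomial of $\omega$ contains all $\rho$ of the $d\tau_a$, so $\omega=0$. Compactness of $V$ makes this injectivity uniform.

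Second, the monomial coefficients of a polynomial of degree at most $nk+1$ are bounded by $e^{Ck}$ times its supremum on $V$. This follows from Cauchy's estimates at the center of $V$ and re-expansion at the origin.

*Case $\ell<\rho$.* Apply (18) to $\Omega$. By (17) and the second observation, $1\le e^{Ck}\epsilon^\alpha$.

*Case $\ell=\rho$.* By (7), $T$ is scale invariant. The identity $\mathcal ET=0$ continues to every branch, so $\mathcal E\tau_a=0$. Writing $\iota_{\mathcal E}$ for contraction with $\mathcal E$, we obtain
$$(\iota_{\mathcal E}\Omega)\wedge d\tau_a=\iota_{\mathcal E}(\Omega\wedge d\tau_a).$$
The form $\iota_{\mathcal E}\Omega$ has degree $\rho-1$. By (17) and the two observations, its monomial coefficients are at most $e^{Ck}\epsilon^\alpha$. The same bound, with a larger $C$, holds for $d\iota_{\mathcal E}\Omega$.

Since $\Omega$ is closed, Cartan's formula identifies $d\iota_{\mathcal E}\Omega$ with the Lie derivative of $\Omega$ along $\mathcal E$. This derivative multiplies the monomial form $\mu^b\,d\mu_J$ by
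$$\sum_iw_ib_i+\sum_{i\in J}w_i\ \ge\ \min_iw_i>0,$$
where we used $|J|=\rho\ge1$. Again $1\le e^{Ck}\epsilon^\alpha$. □

## D LOWER BOUNDS

The center $\mu_0$ of $U$ is interior to the convex hull of $f(\mathcal X_0)$ for some finite set $\mathcal X_0$. It is therefore the mean of $f$ under a strictly positive law on $\mathcal X_0$. Extend this law to a family $\nu_\mu$ that is affine in $\mu$, has total mass one, and has moments $\mu$. After shrinking $U$, all its weights are bounded away from zero, and
$$\big|\nu_{\mu'}(x)/\nu_\mu(x)-1\big|\le C\|\mu'-\mu\|\qquad(\mu,\mu'\in U,\ x\in\mathcal X_0). \tag{19}$$
We also use the two-point inequality
$$\mathbb E_P\|\widehat T-a\|^2+\mathbb E_{P'}\|\widehat T-a'\|^2\ge\tfrac12\|a-a'\|^2\big(1-d_{\rm TV}(P,P')\big). \tag{20}$$

### D.1 PROOF OF THEOREM 5.2

*Proof.* Condition on the shared randomness, and let $R(\mu)$ be the conditional risk under $\nu_\mu$. The messages are now independent. Their expected sum $m(\mu)$ is a polynomial of degree at most $k$, because $\nu_\mu$ is affine. Take $\xi$, $j$, and $\mu_1$ from Lemma C.2.

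Choose $\eta=e^{-Ck}$ and $\Lambda=e^{Ck}$ so that $|\xi T_j(\mu_1)|\ge\eta$, and so that $\|\xi\|$ and $\|\nabla(\xi T_j)\|$ are at most $\Lambda$ on $U$. Put $r:=\eta/(2\Lambda)$. For $C$ large, $r\le1$ and the ball of radius $r$ around $\mu_1$ lies in $U$. On that ball, $\xi T_j$ has constant sign and modulus at least $\eta/2$.

Let $\delta$ be as in Lemma B.1, and set $t:=c\delta r/(k\Lambda)$ for a small constant $c\le1/2$. For $\|\mu-\mu_1\|\le r/2$, let $\mu'$ be the image of $\mu$ under the flow of $\xi$ for time $t$. The trajectory stays within distance $r$ of $\mu_1$, and
$$m(\mu')=m(\mu),\qquad\|\mu'-\mu\|\le c\delta/k,\qquad|T_j(\mu')-T_j(\mu)|\ge t\eta/2.$$
By (19), for $c$ small, the likelihood ratio of any batch of at most $k$ samples lies in $[1-\delta,1+\delta]$. The message laws inherit this bound. Lemma B.1 and (20) give
$$R(\mu)+R(\mu')\ge t^2\eta^2/16.$$
The flow preserves volume, since $\operatorname{div}\xi=0$. Integrating over $\|\mu-\mu_1\|\le r/2$ yields
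$$\frac1{\operatorname{vol}U}\int_UR(\mu)\,d\mu\ \ge\ c\,r^nt^2\eta^2\ \ge\ (2M)^{-C}e^{-Ck}. \tag{21}$$
The constants do not depend on the protocol or on the shared randomness. Averaging over that randomness proves (8). □

### D.2 PROOF OF THEOREM 5.3

*Proof.* (i) The upper bound is Theorem 5.1. For the lower bound, take an interior point of $U$ where $\nabla T\ne0$, and move a distance $c/\sqrt N$ in a direction along which the derivative is nonzero. By (19), the KL divergence between the two laws of the entire data set is at most $CBc^2$. For small $c$, Pinsker's inequality and (20) give risk $\Omega(1/N)$.

(ii) Let $k=\lceil2\log N/\log\log N\rceil$. Then $\mathbb P(\mathrm K_i>k)\le(eB/k)^k=N^{-2+o(1)}$. For large $N$, all batches have size at most $k$ with probability at least $1/2$. The law of the counts does not depend on $\mu$. Condition on them and apply (21) to obtain (9). The matching upper bound is in Appendix A.3. □

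### D.3 PROOF OF PROPOSITION 5.4

*Proof.* On the family $\nu_\mu$, the expected message is
$$m(\mu)=\mathbb E_{\nu_{\mu_0}}\Big[Z\prod_{a=1}^{\mathrm K}\frac{\nu_\mu(X_a)}{\nu_{\mu_0}(X_a)}\Big].$$
For $\mu$ in a compact subset of $\mathbb C^n$, the product is bounded by $C^{\mathrm K}$, which is square integrable. By Cauchy–Schwarz, $m$ extends to an entire map.

Define $\Omega$ and $\xi_I$ as in Lemma C.2, without rescaling. The flow of each $\xi_I$ preserves $m$, so it preserves $T$ in $U$. Thus $\Omega\wedge dT_j=0$, and this identity continues to every branch.

Suppose that (7) holds. If $\ell<\rho$, then (18) forces $\Omega=0$. If $\ell=\rho$, it forces $\iota_{\mathcal E}\Omega=0$. The Lie derivative of $\Omega$ then vanishes, and comparing power series coefficients gives $\Omega=0$. Both cases contradict the choice of $\Omega$. □

## E COMPUTING MONODROMY RANKS

For a real symmetric $F$ with simple spectrum, write $f_i$ for its eigenvalues, $e_i$ for orthonormal eigenvectors, and $\gamma_i:=e_i^\top g$. The eigenframe, the $f_i$, and the $\gamma_i$ form local coordinates on $(F,g)$.

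### E.1 PRODUCING BRANCHES

**Lemma E.1.** *Let $\mathcal Y$ be a connected complex manifold of dimension $n$, and let $\Pi:\mathcal Y\to\mathbb C^n$ and $\tau:\mathcal Y\to\mathbb C^q$ be holomorphic. Call a point regular if the differential of $\Pi$ is invertible there. If $\tau\circ\Pi^{-1}$ is a germ of $T$ at one regular point, then it is a branch of $T$ at every regular point.*

*Proof.* The nonregular points form a proper analytic subset, whose complement is path connected. Join the two points in this complement and project the path by $\Pi$. The local inverses of $\Pi$ give the continuation. □

### E.2 PROOF OF THEOREM 6.1

*Proof.* (i) The target is rational, so it has one branch, and its Jacobian has rank $d$. It is scale invariant about $(-\lambda I,0)$, so length $d$ is insufficient. The determinant–adjugate pair of Section 4 satisfies (12) on every ball.

(ii) The step is locally unchanged by $(F,g)\mapsto(aF+bI,ag)$, because the damping absorbs the change. Hence $T$ is scale invariant. Every branch is annihilated by these two generically independent directions, so $\rho\le n-2$.

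Let $m$ consist of $g$ and the traceless part of $F$. Project two points of $U$ onto the hyperplane through its center orthogonal to $(I,0)$. The projections stay in $U$ and have the same values of $T$ and $m$ as the original points. On that hyperplane $m$ is an affine bijection. So (12) holds, and length $n-1$ is sufficient.

It remains to show $\rho\ge n-2$. Apply Lemma E.1 with
$$\mathcal Y=\mathrm{Sym}_d(\mathbb C)\times\mathbb C\times\{p\in\mathbb C^d:p^\top p=\Delta^2\},\qquad\Pi(F,\lambda,p)=\big(F,(F+\lambda I)p\big),\qquad\tau=p.$$
The quadric is smooth, and it is connected because $d\ge2$. A point is regular exactly when
$$\begin{bmatrix}F+\lambda I&p\\p^\top&0\end{bmatrix}$$
is invertible. This holds at the trust-region solution, where $F+\lambda I\succ0$. It also holds at $(F,-f_j,\pm\Delta e_j)$ when $F$ has simple spectrum.

We obtain $2d$ branches $p_j^\pm$ near $(F,0)$. Differentiating the equations gives
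$$p_j^\pm(F,\epsilon g)=\pm\Delta e_j+\epsilon\sum_{i\ne j}\frac{\gamma_i}{f_i-f_j}e_i+\mathcal O(\epsilon^2).$$
Consider the map that sends $(F,g)$ to the vectors $p_j^+-p_j^-$ and $(p_j^++p_j^-)/\epsilon$, all evaluated at $(F,\epsilon g)$. For small $\epsilon\ne0$, its rank is at most $\rho$. It extends analytically to $\epsilon=0$, so the limit map also has rank at most $\rho$. The limit records the eigenframe and all the ratios $\gamma_i/(f_i-f_j)$.

Take a point where every $\gamma_i\ne0$. A tangent vector in the kernel of the limit map fixes the eigenframe and satisfies
$$\frac{\dot\gamma_i}{\gamma_i}=\frac{\dot f_i-\dot f_j}{f_i-f_j}=\frac{\dot\gamma_j}{\gamma_j}\qquad(i\ne j).$$
Thus $\dot\gamma_i=a\gamma_i$ and $\dot f_i=af_i+b$ for some $a$ and $b$. The kernel has dimension two, so $\rho\ge n-2$. Theorem 5.3(ii) completes the proof. □

### E.3 PROOF OF THEOREM 6.2

*Proof.* The minimal polynomial of $\lambda$ does not divide $\det(F+tI)$, because $F+\lambda I\succ0$ on $\mathcal D$. Their resultant is therefore nonzero. Off a hypersurface, the branches $\lambda_1,\dots,\lambda_s$ are distinct, each $F+\lambda_jI$ is invertible, and the branches of $T$ are
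$$p_j=(F+\lambda_jI)^{-1}g.$$
Hence $\rho\le\min\{sd,n\}\le\bar sd$.

Choose a real point off this hypersurface at which $F$ has simple spectrum and every $\gamma_i\ne0$. The vectors $p_1,\dots,p_{\bar s}$ are affinely independent. Indeed, suppose that $\sum_ja_jp_j=0$ and $\sum_ja_j=0$. The rational function $\sum_ja_j/(x+\lambda_j)$ then vanishes at all $d$ eigenvalues, while its numerator has degree at most $\bar s-2<d$. It is identically zero, so every $a_j=0$.

Differentiation gives
$$(F+\lambda_jI)\,dp_j=dg-dF\,p_j-p_j\,d\lambda_j.$$
Dropping the last term for all $j\le\bar s$ changes the joint rank by at most $\bar s$. The kernel of the remaining map consists of the pairs with $dg=dF\,p_1$ and $dF\,(p_j-p_1)=0$ for all $j\le\bar s$. Such matrices $dF$ are the symmetric bilinear forms on a quotient space of dimension $d-\bar s+1$. Therefore
$$\rho\ge n-\binom{d-\bar s+2}2-\bar s=\bar sd-\binom{\bar s}2-1.$$
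Finally, $\binom{\bar s}2\le\bar sd/2$. □

### E.4 THE DEGREES IN TABLE 1

The first four entries follow from the formulas for $\lambda$. For the last three, put $G:=F+tI$. The damping is a root in $t$ of
$$\Phi=g^\top\operatorname{adj}(G)\,W\operatorname{adj}(G)\,g-b(t)^2\det(G)^2,$$
where $(W,b)$ is $(I,\Delta)$, $(F,\Delta)$, or $(I,t/\sigma)$. The degrees in $t$ are $2d$, $2d$, and $2d+2$. By Gauss's lemma, it suffices to show that $\Phi$ is irreducible in $\mathbb C[F,g,t]$.

Regard $\Phi$ as a quadratic in $g$ over $\mathbb C(F,t)$. Its homogenization has rank $d+1\ge3$, so it does not split into linear factors. Any nontrivial factorization therefore has a nonconstant factor free of $g$. This factor divides $b^2\det(G)^2$ and every entry of $\operatorname{adj}(G)W\operatorname{adj}(G)$.

The leading coefficient of $b^2\det(G)^2$ in $t$ is constant, so the factor has positive degree in $t$ and constant leading coefficient. At a real $F\succ0$ with simple spectrum, it must vanish at some $t\in\{0,-f_1,\dots,-f_d\}$. There $\operatorname{adj}(G)$ is real, symmetric, and nonzero, and $W\succ0$. Thus $\operatorname{adj}(G)W\operatorname{adj}(G)\ne0$, a contradiction. □

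### E.5 PROOF OF COROLLARY 6.3

*Proof.* If $\lambda$ is constant, the first round is unnecessary. Otherwise $\rho(\lambda)\le s$, and Theorem 5.1 gives an estimate $\widehat\lambda\in\lambda(U)$ with error $\mathcal O(1/N)$ from $s+1$ numbers. In the second round, run the protocol of Theorem 6.1(i) at damping $\widehat\lambda$. Its constants are uniform over the compact set $\lambda(U)\subset(0,\infty)$, and $(F+\lambda I)^{-1}g$ is Lipschitz in $\lambda$ on that set. □

### E.6 PROOF OF PROPOSITION 6.4

*Proof.* (i) Take the moments to be $F$. Let
$$\mathcal Y=\{(F,t,v):Fv=tv,\ v^\top v=1\},\qquad\Pi=F,\qquad\tau=v.$$
For $v\ne0$, the map $F\mapsto Fv$ from symmetric matrices to $\mathbb C^d$ is onto. So $\mathcal Y$ is an affine bundle over the product of $\mathbb C$ and a connected quadric. Points where $t$ is a simple eigenvalue are regular. By Lemma E.1, every $e_j$ is a branch, and the eigenframe has rank $\binom d2$. The target is scale invariant, so Theorem 5.3(ii) applies.

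(ii) Let $\mathcal Y$ consist of the pairs $(R,g)$ with $R$ complex symmetric and invertible. Set $\Pi=(R^2,g)$ and $\tau=R^{-1}g$. A real point is regular when no two eigenvalues of $R$ sum to zero. If $F\succ0$ has simple spectrum, every vector $\sum_i\pm f_i^{-1/2}\gamma_ie_i$ is therefore a branch.

Differences of these branches give the $d$ vectors $f_i^{-1/2}\gamma_ie_i$. When every $\gamma_i\ne0$, they locally determine the eigenframe and $d$ further independent scalars. Hence $\rho\ge\binom d2+d=\binom{d+1}2$. The target is scale invariant, with weight two on $F$ and weight one on $g$.

(iii) Let $J=L+1$, and use the inputs $0$ and $x_j=2^{j-J}$ for $1\le j\le J$. With actions $a\in\{0,1\}$, take the moments
$$\mu_0=\mathbb E[x(1-a)],\qquad\mu_j=x_j\,\mathbb P(x=x_j).$$
The moment set has nonempty interior, on which $\mu_j>0$ and $0<\mu_0<\sum_{j\ge1}\mu_j$. The target is the unique real solution of the likelihood equation
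$$\psi(\mu,\theta):=\sum_{j=1}^J\frac{\mu_j}{1+z^{2^{j-1}}}-\mu_0=0,\qquad z:=e^{\theta x_1}.$$
The complex solution set is parameterized by $(\mu_1,\dots,\mu_J,\theta)$, with a discrete set of values of $\theta$ removed. It is connected, so by Lemma E.1 every simple complex root $\theta$ gives a branch.

The poles of the $j$th summand are the primitive $2^j$th roots of unity. These sets are disjoint, so the sum is a rational function of $z$ of degree $2^J-1$. For generic $\mu$, the equation has $2^J-1$ distinct, simple, nonzero roots $z$.

Suppose that a tangent vector $\dot\mu$ is annihilated by all the corresponding branches. Since $\psi$ is linear in $\mu$, the function $\psi(\dot\mu,\cdot)$ vanishes at all these roots. Its numerator in $z$ has degree at most $2^J-1$, so it is a multiple of the numerator of $\psi(\mu,\cdot)$. Uniqueness of partial fractions gives $\dot\mu\in\mathbb C\mu$. Hence $\rho\ge J>L$. □
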